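# The Cost of Metropolizing the Gibbs Sampler for Sparse Pairwise Weights in Winnow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Scott compared Markov chains for estimating Winnow's weighted sums. They found that the Gibbs sampler overtakes the Metropolized Gibbs sampler as the number of variables grows, although Metropolizing can only help when variables are updated in random order. We ask how much it can cost in a fixed order. We answer this for *sparse pairwise* weights: the exponent is quadratic, each variable has bounded effect on it, and the interaction graph is connected, with every vertex near one of degree at least three.

Outside an exponentially unlikely set of frozen states, the Metropolized sampler at bounded inverse temperature $\beta$ has relaxation time $\Omega(1/\beta)$ and $O(\tau/\beta)$ sweeps, where $\tau$ is that of Gibbs sampling. The constants depend on neither the number of variables nor their order. Suppose further that $\tau$ is bounded and that the chains are independent and stationary. Then, after $m$ mistakes and with a large but subexponential sample size $S$, Metropolizing multiplies the error of the estimate by $\Theta(\sqrt{\log\min\{S,m\}})$. Reallocating the samples removes this factor.

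**Keywords:** Winnow, Markov Chain Monte Carlo, Metropolized Gibbs sampler, Ising model

## 1. Introduction

Chawla et al. (2004) estimated the weighted sums of Littlestone's (1988) Winnow algorithm by running one Markov chain for each of a sequence of learning rates that starts near 1. Tao and Scott (2004) tested several samplers in this scheme. Two of them, Gibbs and Metropolized Gibbs, sweep through the variables in a fixed order. Liu (1996) had proved that Metropolizing improves the Gibbs sampler, but his theorem concerns random order. On Tao and Scott's simulated data, the Metropolized sampler was the more accurate with few variables and the less accurate with more than 25.

We ask whether such a reversal can be proved, and how large it can be. We treat sparse pairwise weights, defined in Section 3.2. These include the Ising models on connected bounded-degree graphs of minimum degree at least three. For them the Metropolized Gibbs sampler is the usual sequential Metropolis algorithm.

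Our first result, Theorem 6, bounds the loss in a single chain. The sampler may have frozen states, which it never leaves except for their negations. On the other states, and at bounded inverse temperature $\beta$, its relaxation time is at most $C/\beta$ times that of Gibbs sampling. The factor $1/\beta$ is necessary. In particular, off its frozen states, sequential Metropolis on the square-lattice torus has bounded relaxation time at every fixed finite temperature above the critical one, in every update order. We know of no earlier polynomial bound for that chain.

Our second result, Theorem 10, finds the loss in the whole estimate up to constant factors. It assumes independent stationary chains and a bounded Gibbs relaxation time. The latter is automatic for small learning rates. With $n$ variables, $m$ earlier mistakes and $S$ samples per chain, where $n\ge C$ and $C\le S\le e^{cn}$, the mean relative errors have orders

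$$\sqrt{\frac{n}{mS}}\ \ \text{(Gibbs)},\qquad \sqrt{\frac{n\ln\min\{S,m\}}{mS}}\ \ \text{(Metropolized Gibbs)}.$$

So the reversal occurs and grows without bound, but slowly. The weights in Tao and Scott's experiments are not pairwise, and our theorems do not cover those instances.

Section 2 reviews earlier work, and Section 3 sets up the problem. We bound the relaxation time in Section 4 and compare the estimates in Section 5. Section 6 lists open questions.

## 2. Related Work

### 2.1. Metropolis Updates in a Fixed Order

Liu's comparison rests on the theorem of Peskun (1973), which requires reversibility. A sweep in a fixed order is generally not reversible. Friedberg and Cameron (1970) observed that a Metropolis sweep need not even be irreducible. Manousiouthakis and Deem (1999) noted that at infinite temperature it just alternates between a state and its negation. Diaconis and Ram (2000) found convergence rates in special algebraic cases, including product distributions.

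The closest works are those of Brügge et al. (2021) and Kwon (2026). Call a flip a *tie* if it leaves the weight unchanged. Brügge et al. proved convergence, without a rate, when there are no ties or when ties are broken by a coin. Their proof follows the path on which every proposal is accepted, an idea that we also use. They saw slow convergence at weak coupling numerically on a $3\times3$ lattice.

Kwon compared fixed and random orders when each update is a strict contraction on functions of conditional mean zero. A single tie violates this hypothesis. Without ties, his bound on the number of sweeps is at least of order $n^2$. Gaitonde and Mossel (2024) compared the two orders for Gibbs updates.

### 2.2. Projections and Constrained Chains

We use the following form of the detectability lemma.

**THEOREM 1.** (Anshu et al., 2016) *Let $E_1,\dots,E_n$ be orthogonal projections, each commuting with all but at most $d$ of the others. If $T$ is their product in any order, then*
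$$\sum_i\|(I-E_i)Tf\|^2\le d^2\left(\|f\|^2-\|Tf\|^2\right).$$

Our Lemma 5 adapts its proof to Metropolis updates. The result controls only certain flips, which leads to a kinetically constrained model in the sense of Cancrini et al. (2008). Lemma 3 is a block version of the known gap of the Fredrickson–Andersen chain on its nonempty configurations (Blondel et al., 2013). We prove it by the martingale method of Nachtergaele (1996). To reach the product distributions that it needs, we condition on the complement of an independent set, a device used for example by Blanca et al. (2019).

## 3. Estimating Weighted Sums with MCMC

### 3.1. The Estimator and the Two Samplers

Fix a trial whose example has $n$ specified attributes. A term satisfied by the example is a vector $p\in\{0,1\}^n$, where $p_i=1$ if the term constrains attribute $i$. We put $x_i=1-2p_i$ and write $x^i$ for $x$ with coordinate $i$ negated.

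Let $\varpi(x)$ be the term's number of promotions minus its number of demotions. If an earlier mistake disagreed with the current example on the set $H$ of these attributes, it contributes $\pm\prod_{i\in H}(1-p_i)$ to $\varpi$.

Let $\alpha>1$ be the learning rate and $m$ the number of earlier mistakes. Put
$$h=\ln(1+1/m),\qquad \beta_i=(i-1)h,\qquad \pi_\beta(x)\propto e^{\beta\varpi(x)},$$
and let $r$ be least with $\beta_r\ge\ln\alpha$. For $2\le i\le r$, let $X_i$ be the mean of $e^{-h\varpi}$ over $S$ consecutive samples of a chain with stationary distribution $\pi_{\beta_i}$. The estimate and its target are
$$\hat W=2^n\Big/\prod_{i=2}^rX_i,\qquad W=\sum_xe^{\beta_r\varpi(x)} .$$
For stationary chains, $W=2^n/\prod_i\mathbb EX_i$. The *Guess Error* is $\mathbb E|\hat W-W|/W$.

Fix $\beta$ and write $\pi=\pi_\beta$. Norms and inner products are those of $L^2(\pi)$ unless marked otherwise. The Gibbs update $E_i$ is conditional expectation given all coordinates except $i$. The Metropolized update $K_i$ moves from $x$ to $x^i$ with probability $\min\{1,\pi(x^i)/\pi(x)\}$ and otherwise stays at $x$. Both are self-adjoint contractions. The two samplers output one sample per sweep, and their transition operators are
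$$T=E_1\cdots E_n,\qquad M=K_1\cdots K_n .$$
The numbering of the variables is arbitrary.

Let $\tau$ be the least constant such that, for all $f$,
$$\operatorname{Var}f\le\tau\sum_i\|f-E_if\|^2. \tag{1}$$
This is the relaxation time of random-order Gibbs sampling, in units of $n$ updates. Taking $f=x_1$ shows that $\tau\ge1$.

### 3.2. Which Weights Do We Consider?

Suppose that $\varpi$ is integer-valued and quadratic:
$$\varpi=\text{const}+\varpi_1+\varpi_2,\qquad \varpi_1=\sum_ib_ix_i,\qquad \varpi_2=\sum_{i<j}J_{ij}x_ix_j .$$
This holds when each earlier mistake disagrees with the current example on at most two attributes. Put $J_{ji}=J_{ij}$ and $J_{ii}=0$. The graph $\Gamma$ joins $i$ and $j$ when $J_{ij}\ne0$. We call $\varpi$ *$B$-sparse* if

1. $|\varpi(x)-\varpi(x^i)|\le B$ for all $x$ and $i$;
2. $\Gamma$ is connected, and every vertex is within distance $B$ of a vertex of degree at least three.

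Each $4J_{ij}$ is an integer and $|b_i|+\sum_j|J_{ij}|\le B/2$. Hence the maximum degree $d$ is at most $2B$. If $\varpi$ comes from Winnow, each edge requires its own mistake, so $m\ge n-1$.

Flipping $x_j$ changes the conditional probabilities of $x_i$ by at most $\beta|J_{ij}|$. The standard path coupling bound (Levin and Peres, 2017, Chapters 13 and 14) therefore gives
$$\tau\le2\quad\text{whenever }\beta B\le1. \tag{2}$$

From now on $\varpi$ is $B$-sparse and $0<\beta\le\beta_0$. We put $\rho=e^{\beta_0B}$, so that $\pi(x^i)\le\rho\,\pi(x)$. The positive constants $c$ and $C$ may change from line to line. Until Section 5 they depend only on $B$ and $\beta_0$, and "bounded" means bounded by such a constant.

Gibbs updates at nonadjacent vertices commute. So Theorem 1 and (1) give, for $f$ of mean zero and for any update order,
$$\|f\|^2\le(1+d^2\tau)\left(\|f\|^2-\|Tf\|^2\right). \tag{3}$$

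### 3.3. Frozen States

Let $A$ be the antisymmetric matrix with $A_{ij}=J_{ij}$ for $i<j$. Start the Metropolized sampler at $x$ and suppose that every proposal is accepted. When variable $i$ is reached, its coefficient in $\varpi$ is $b_i+(Ax)_i$ in the first sweep and $b_i-(Ax)_i$ in the second.

We say that $i$ is *blocked* at $x$ if both flips are ties, that is, if $b_i=0$ and $(Ax)_i=0$. Otherwise we call the flip from $x$ to $x^i$ *legal*. Legality does not depend on $x_i$, so legal flips can be undone. We will often use the fact that
$$i\text{ adjacent to }j\quad\Longrightarrow\quad (Ax)_i\ne0\ \text{ or }\ (Ax^j)_i\ne0. \tag{4}$$

A state is *frozen* if all variables are blocked. Let $F$ be the set of frozen states. It is empty if $b\neq0$. A sweep takes each $x\in F$ to $-x\in F$. Since $\pi$ is stationary and positive, the sampler cannot enter $F$ from outside.

Call a set of vertices *separated* if its points are at distance at least three from each other. Let $U$ be a maximal separated set. Every vertex is within distance two of $U$, so $|U|\ge cn$. Given the coordinates outside $U$, those in $U$ are independent, and each takes either value with probability at most $\rho/(1+\rho)$.

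Choose a neighbor $i'$ of each $i\in U$. Its only neighbor in $U$ is $i$. Given the coordinates outside $U$, fact (4) lets us choose a value of $x_i$ at which $i'$ is unblocked. We call the other value *closed*. In a frozen state all of $U$ is closed, so
$$\pi(F)\le e^{-cn}. \tag{5}$$

Let $\Pi$ be the orthogonal projection that leaves a function unchanged on $F$ and replaces it by its conditional mean on the complement. Then $M$ commutes with $\Pi$, and $M^2\Pi=\Pi$. We define the relaxation time $\tau_M$ as the least constant such that
$$\|M^2f\|^2\le(1-1/\tau_M)\|f\|^2\quad\text{whenever }\Pi f=0 .$$

## 4. Sampling with Metropolized Gibbs

We bound $\tau_M$ by way of the form
$$D(f)=\sum_jD_j(f),\qquad D_j(f)=\sum_{x:\ j\text{ unblocked at }x}\pi(x)\left(f(x)-f(x^j)\right)^2 .$$
We first show that $D$ controls the variance off $F$. We then show that two sweeps reduce the squared norm by a multiple of $D$.

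### 4.1. Legal Flips

Call a vertex set $\Lambda$ *admissible* if it is connected in $\Gamma$ and contains some vertex together with three of its neighbors. Every ball of radius at least $B+1$ is admissible. A state is *live in $\Lambda$* if some variable in $\Lambda$ is unblocked.

**LEMMA 2.** *Let $\Lambda$ be admissible. Any two states that agree outside $\Lambda$ and are live in $\Lambda$ are joined by legal flips in $\Lambda$.*

*Proof.* Write $\ell_i=(Ax)_i$. If a live state has $\ell_i=0$ throughout $\Lambda$, then by (4) one legal flip makes some such $\ell_i$ nonzero. A flip with $\ell_i\ne0$ is legal for every $b$. So it suffices to treat $b=0$.

First let $\Lambda$ consist of a vertex, which we name $0$, and three of its neighbors, named $1,2,3$. Write a state as $(s,u)$, with $s=x_0$ and $u\in\{\pm1\}^3$. Let $N=\{u:\ell_0(u)=0\}$. The three coefficients of $\ell_0$ are nonzero, so after a change of signs $N$ is an antichain in the cube. Hence no two points of $N$ are adjacent. Also, either $|N|\le2$, or $N$ consists of the three neighbors of a point $w$.

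If $u\notin N$, the two states above $u$ are joined. By (4), every edge of the cube is legal for at least one value of $s$. So all states above one component of the complement of $N$ are joined. A live state above $N$ has a legal flip to a state above the complement. If $|N|\le2$, the complement is connected and we are done.

Otherwise the complement has two components, $\{w\}$ and a set $R$. Suppose that the states above them are not joined. For each $j\in\{1,2,3\}$ choose $s_j$ with $\ell_j(s_j,w)\ne0$. Two of these agree, say $s_j=s_k=s$.

The state $(s,w^j)$ is joined to those above $w$, so $\ell_k(s,w^j)=0$. By (4), $(-s,w^j)$ is then joined to the states above $R$, so $\ell_j(-s,w)=0$. The same holds with $j$ and $k$ exchanged. Now $\ell_j(s,w^k)=\ell_j(-s,w)=0$ gives $2A_{jk}w_k=\ell_j(s,w)=2A_{j0}s$. Also $\ell_0(w^j)=0$ gives $\ell_0(w)=2A_{0j}w_j$. Therefore
$$A_{jk}w_jw_k=-s\,\ell_0(w)/2\ne0 .$$
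By symmetry, $A_{kj}w_jw_k$ has the same value. This contradicts $A_{kj}=-A_{jk}$.

At most three of the sixteen states fail to be live, since by (4) there is at most one above each point of $N$. The bound $3/16$ on this fraction therefore holds for every admissible set, whatever the outside coordinates are.

Now suppose that the lemma holds for $\Lambda$, and add an adjacent vertex $v$. For each value of $x_v$, the states live in $\Lambda$ are joined. At most half of the assignments to $\Lambda$ block $v$. Since $1/2+3/16+3/16<1$, some legal flip of $v$ joins these two classes. Finally, if $v$ is the only unblocked variable in $\Lambda\cup\{v\}$, flipping it gives a state live in $\Lambda$, by (4). Induction completes the proof. ∎

Let $D_{\Lambda,x}(f)$ be the part of $D(f)$ that comes from variables in $\Lambda$ and from states that agree with $x$ outside $\Lambda$. The path in Lemma 2 can be taken to have fewer than $2^{|\Lambda|}$ steps, and $\pi$ varies along it by a factor of at most $\rho^{|\Lambda|}$. So if $|\Lambda|$ is bounded and $x,x'$ are as in the lemma, Cauchy's inequality gives
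$$\pi(x)\left(f(x)-f(x')\right)^2\le C\,D_{\Lambda,x}(f). \tag{6}$$
Note also that $\sum_xD_{\Lambda,x}(f)=2^{|\Lambda|}\sum_{j\in\Lambda}D_j(f)$.

### 4.2. Legal Flips Control the Variance

We cannot replace each flip in (1) by a short legal path, because the nearest unblocked variable may be far away. The next lemma avoids this loss for product distributions.

Consider $k\ge2$ independent finite random variables, called *blocks*. Each has one distinguished value, called closed. An interval $H$ of blocks is closed if all its blocks are. Let $\Pi_H$ be the orthogonal projection onto the functions that depend on the blocks in $H$ only through whether $H$ is closed. These functions may depend on the other blocks in any way.

**LEMMA 3.** *If each block is closed with probability at most $1/576$, then*
$$\|f-\Pi_{[1,k]}f\|^2\le4\sum_{a=1}^{k-1}\|f-\Pi_{[a,a+1]}f\|^2 .$$

*Proof.* Put $\eta=1/24$. Let $Z_H$ be multiplication by the indicator that $H$ is closed, and let $E_H$ average over the blocks in $H$. On those blocks, $\Pi_H-Z_H$ projects onto the indicator that $H$ is not closed, while $E_H$ projects onto the constants. The sine of the angle between these two vectors is at most $\eta$. Hence
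$$\|\Pi_H-Z_H-E_H\|\le\eta .$$
If $H$ and $H'$ share a block $a$, then $\|Z_HE_{H'}\|\le\|Z_{\{a\}}E_{\{a\}}\|\le\eta$, and likewise $\|E_HZ_{H'}\|\le\eta$. Also $Z_HZ_{H'}=Z_{H\cup H'}$ and $E_HE_{H'}=E_{H\cup H'}$. Replacing $\Pi_H\Pi_{H'}$ by $(Z_H+E_H)(Z_{H'}+E_{H'})$ costs at most $3\eta$, so
$$\|\Pi_H\Pi_{H'}-\Pi_{H\cup H'}\|\le6\eta=1/4 .$$

Put $P_0=P_1=I$ and $P_a=\Pi_{[1,a]}$ for $a\ge2$. These projections are nested, so the differences $\Delta_a=P_a-P_{a+1}$ are mutually orthogonal projections. Put $Q_a=\Pi_{[a,a+1]}$. Then $Q_1\Delta_1=0$, and the last display gives $\|Q_a\Delta_a\|\le1/4$ for $a\ge2$.

The operator $Q_a$ commutes with $P_{a-1}$ and $P_{a+1}$, and hence with $\Delta_{a-1}+\Delta_a$. Writing $\delta_a=\|\Delta_af\|$, we get
$$\begin{aligned}\delta_a^2&=\langle f-Q_af,\Delta_af\rangle+\langle(\Delta_{a-1}+\Delta_a)f,\,Q_a\Delta_af\rangle\\&\le\|f-Q_af\|\,\delta_a+\tfrac14(\delta_{a-1}+\delta_a)\delta_a .\end{aligned}$$
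Summing and using Cauchy's inequality gives $\sum_a\delta_a^2\le4\sum_a\|f-Q_af\|^2$. The left side is $\|f-P_kf\|^2$. ∎

**LEMMA 4.** *For every $f$, $\ \|f-\Pi f\|^2\le C\tau D(f)$.*

*Proof.* For bounded $n$ this follows from (6), with $\Lambda$ the set of all vertices. So assume that $n$ is large.

Neither side depends on the values of $f$ on $F$. For $x\in F$, fact (4) gives $x^1\notin F$, and we redefine $f(x)=f(x^1)$. We may also assume that $f$ has mean zero. It suffices to bound $\|f\|^2$.

*Step 1: reduction to separated sets.* Partition the vertices into $q\le d^2+1$ separated sets $U_1,\dots,U_q$. Write $E_U=\prod_{i\in U}E_i$, which averages over the coordinates in a separated set $U$. Put $f_0=f$ and $f_a=E_{U_a}f_{a-1}$. Then
$$\|f-f_a\|\le\|f-E_{U_a}f\|+\|f-f_{a-1}\| .$$
Hence $\|f\|^2-\|f_q\|^2=\sum_a\|f_{a-1}-f_a\|^2\le C\max_a\|f-E_{U_a}f\|^2$. Enlarging $U$ can only increase $\|f-E_Uf\|$. So by (3) it suffices to show, for every maximal separated $U$, that
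$$\|f-E_Uf\|^2\le CD(f). \tag{7}$$

*Step 2: blocks.* Join two points of $U$ if their distance is at most five. The resulting graph is connected, because every vertex is within distance two of $U$. The vertices of a connected graph can be listed so that consecutive ones are at distance at most three (Sekanina, 1960). So $U$ can be listed with consecutive points at distance at most fifteen in $\Gamma$.

Choose a constant $l$ with $(\rho/(1+\rho))^l\le1/576$. Cut the list into $k\ge2$ consecutive blocks, each with between $l$ and $2l$ points. Let $\Lambda_a$ be the ball of radius $60l+B+1$ about the first point of block $a$. It is admissible, and it contains blocks $a$ and $a+1$ and their neighbors. Each vertex lies in boundedly many of these balls.

Fix the coordinates outside $U$, and call the resulting set of states a *fiber*. On a fiber the blocks are independent. Call a block closed if all its variables are closed in the sense of Section 3.3. Then Lemma 3 applies.

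A state in which blocks $a$ and $a+1$ are not both closed is live in $\Lambda_a$. By (6), the $a$th term in Lemma 3, averaged over fibers, is therefore at most $C\sum_{j\in\Lambda_a}D_j(f)$. In each fiber, let $z$ be the state with all blocks closed, and let $\bar f$ be the conditional mean of $f$ over the other states. We have shown that
$$\sum_{\text{fibers}}\ \sum_{x\ne z}\pi(x)\left(f(x)-\bar f\right)^2\le CD(f). \tag{8}$$

*Step 3: the closed state.* If $z\notin F$, let $z'=z$ and let $v$ be unblocked at $z$. If $z\in F$, let $z'=z^1$ and $v=1$. In both cases $f(z')=f(z)$.

Choose $i\in U$ within distance two of $v$, and let $\Lambda(v)$ be the ball of radius $B+3$ about $v$. The states $z'$ and $z^i$ are live in this ball and agree with $z$ outside it. So (6) gives
$$\pi(z)\left(f(z)-\bar f\right)^2\le C\,D_{\Lambda(v),z}(f)+2\rho\,\pi(z^i)\left(f(z^i)-\bar f\right)^2 .$$
Sum this over fibers. The first terms total at most $C\sum_v\sum_xD_{\Lambda(v),x}(f)\le CD(f)$, and the second terms are bounded by (8). So (8) remains true when the states $z$ are included. Since the conditional mean minimizes the squared error on each fiber, (7) follows. ∎

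### 4.3. How Fast Do the Sweeps Relax?

**LEMMA 5.** *For every $f$, $\ D(M^2f)\le(C/\beta)\left(\|f\|^2-\|M^2f\|^2\right)$.*

*Proof.* Number the updates of two sweeps by $s=1,\dots,2n$, and let $i(s)$ be the variable of update $s$. Put $f_{2n}=f$ and $f_{s-1}=K_{i(s)}f_s$, so that $f_0=M^2f$. By stationarity,
$$\epsilon_s:=\|f_s\|^2-\|f_{s-1}\|^2=\sum_{x,x'}\pi(x)K_{i(s)}(x,x')\left(f_s(x')-f_{s-1}(x)\right)^2 .$$

Fix $j$ and $t\in\{j,n+j\}$. Write $\partial g(x)=g(x)-g(x^j)$, so that $\|\partial g\|\le(1+\sqrt\rho)\|g\|$. For $0\le s<t$, let $R_s$ be the set of states from which accepting updates $s+1,\dots,t-1$ makes update $t$ a non-tie. Membership in $R_s$ depends only on the neighbors of $j$. Put $a_s=\|1_{R_s}\partial f_s\|$. We bound these numbers backward in time.

At update $t$, let $x\in R_{t-1}$, and let $y(x)$ be the heavier of $x$ and $x^j$. Since $\varpi$ is integer-valued, the update takes $x$ to $y(x)$ with probability at least $1-e^{-\beta}\ge c\beta$. So the function $g(x)=1_{R_{t-1}}(x)\left(f_{t-1}(x)-f_t(y(x))\right)$ has $\|g\|^2\le C\epsilon_t/\beta$. Because $y(x)=y(x^j)$,
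$$a_{t-1}=\|\partial g\|\le C\sqrt{\epsilon_t/\beta}.$$

Now let $s<t$ and $i=i(s)$. If $i$ is neither $j$ nor a neighbor of $j$, then $R_{s-1}=R_s$, and $K_i$ commutes with $\partial$ and with multiplication by $1_{R_s}$. Hence $a_{s-1}\le a_s$.

Otherwise put $g(x)=f_{s-1}(x)-f_s(x^i)$. Every proposal is accepted with probability at least $1/\rho$, so $\|g\|^2\le\rho\,\epsilon_s$. We have $x\in R_{s-1}$ exactly when $x^i\in R_s$, and $\partial f_{s-1}(x)=(\partial f_s)(x^i)+\partial g(x)$. Hence
$$a_{s-1}\le\sqrt\rho\,a_s+C\sqrt{\epsilon_s}.$$

This last case occurs at most $2(d+1)$ times. So $a_0^2\le(C/\beta)\sum\epsilon_s$, where the sum is over the updates of $j$ and its neighbors. Variable $j$ is unblocked at $x$ exactly when $x\in R_0$ for at least one of the two choices of $t$. So $D_j(f_0)$ satisfies a bound of the same form. Summing over $j$ counts each $\epsilon_s$ at most $d+1$ times. ∎

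**THEOREM 6.** *Let $\varpi$ be $B$-sparse and $0<\beta\le\beta_0$. For every update order,*
$$c/\beta\le\tau_M\le C\tau/\beta,$$
*where $c$ and $C$ depend only on $B$ and $\beta_0$.*

*Proof.* If $\Pi f=0$, then $\Pi M^2f=0$. Lemmas 4 and 5 give
$$\|M^2f\|^2\le(C\tau/\beta)\left(\|f\|^2-\|M^2f\|^2\right),$$
which yields the upper bound.

For the lower bound, let $f=x_1$ and $g=f-\Pi f$. Each proposal is rejected with probability at most $\beta B$, so $\|g-M^2g\|=\|f-M^2f\|\le4\beta B$. By (4), variable 1 is unblocked with probability at least $1/(1+\rho)$. Legal flips avoid $F$, so $\|g\|^2\ge cD_1(g)=cD_1(f)\ge c$. Therefore $\|M^2g\|\ge(1-C\beta)\|g\|$, and $1/\tau_M\le C\beta$. ∎

**COROLLARY 7.** *Under the same assumptions, start the sampler at any $x\notin F$. After $C\tau(n+\ln(1/\epsilon))/\beta$ sweeps, where $0<\epsilon<1$, its variation distance from $\pi$ is at most $\epsilon+e^{-cn}$.*

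*Proof.* For an indicator $f$ and $t\ge2k$,
$$|M^tf(x)-\Pi f(x)|\le\pi(x)^{-1/2}(1-1/\tau_M)^{k/2}.$$
Also $\pi(x)\ge e^{-Cn}$, and $\Pi f(x)$ is within $\pi(F)$ of the mean of $f$. Now apply (5) and Theorem 6. ∎

For the Ising model on the square-lattice torus, $\tau$ is bounded for each fixed $\beta<\beta_c$ and is polynomial in $n$ at $\beta_c$ (see Lubetzky and Sly, 2012, and the references there). By Theorem 6, the same is true of $\tau_M$ when $\beta>0$.

## 5. Comparisons of Weighted Sum Estimates

In this section we assume that $m\ge n-1$, so that $h\le2/n$, and that $\tau\le\tau_*$ for every chain used. We take $\beta_0=\ln\alpha+1$. Constants may now depend on $B$, $\alpha$ and $\tau_*$.

### 5.1. The Error of One Chain

When $\beta$ is small, a sweep nearly negates the state. This reverses $\varpi_1$, which therefore averages out quickly. It leaves $\varpi_2$ nearly unchanged.

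**LEMMA 8.** *If $\beta\le c$, then*
$$\|\varpi_2-M^*\varpi_2\|\le C\beta\sqrt n\qquad\text{and}\qquad\operatorname{Cov}(\varpi,\varpi_2)\ge cn .$$

*Proof.* The adjoint $M^*$ is the sweep in reverse order. Let $P\in\{M,M^*\}$ and $g\in\{\varpi_1,\varpi_2\}$. We claim that one flip changes $Pg(x)-g(-x)$ by at most $C\beta$.

Run a sweep from $x$ and from $x^j$, using the same uniform random number for each variable. Mark a variable if its number exceeds $e^{-\beta B}$. The marks are independent and have probability at most $\beta B$. Unmarked variables flip in both runs.

Let $H$ be the set of marked variables that can be reached from $j$ by a path whose vertices after $j$ are all marked. This includes $j$ if it is marked. The runs can differ only in $H\cup\{j\}$. If $H$ is empty, then $j$ and its neighbors flip in both runs, so the final values of $g$ differ by exactly $g(-x)-g(-x^j)$. Otherwise their difference is within $3B|H|$ of this quantity. Counting paths gives
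$$\mathbb E|H|\le\beta B+\sum_{k\ge1}(d\beta B)^k\le C\beta,$$
which proves the claim.

By (1), both $M^*\varpi_2-\varpi_2$ and $M\varpi_1+\varpi_1$ have variance at most $C\beta^2n$. The first has mean zero, which gives the first assertion. Also by (1), $\varpi_1$ and $\varpi_2$ have variance at most $Cn$. The identity $\operatorname{Cov}(M\varpi_1,\varpi_2)=\operatorname{Cov}(\varpi_1,M^*\varpi_2)$ now gives $|\operatorname{Cov}(\varpi_1,\varpi_2)|\le C\beta n$.

Finally, conditioning on the coordinates outside a maximal separated set $U$ gives $\operatorname{Var}\varpi_2\ge c\sum_{i\in U}\mathbb E(Jx)_i^2$. Flipping a neighbor of $i$ changes $(Jx)_i$ by at least $1/2$, so each term is at least $c$. Hence $\operatorname{Var}\varpi_2\ge cn$, and the second assertion follows for small $\beta$. ∎

Let $X$ be the mean of $e^{-h\varpi}$ over the samples $x(1),\dots,x(S)$ of a stationary chain, and let $\xi=X/\mathbb EX-1$. Put
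$$w=\frac{h^2n}{S}\ \ \text{for Gibbs},\qquad w=h^2n\min\Big\{1,\frac1{\beta S}\Big\}\ \ \text{for Metropolized Gibbs}.$$

**LEMMA 9.** *For both samplers, $c\le1+\xi\le C$ and $\|\xi\|_4^2\le C(w+h^2ne^{-cn})$. Suppose also that $n\ge C$ and $\beta\le c$. Then $\mathbb E\xi^2\ge cw$, provided that $S\ge C$ for Gibbs or $\beta S\ge C$ for Metropolized Gibbs.*

*Proof.* Put $\bar\varpi=\varpi-\mathbb E\varpi$, $Y=e^{-h\bar\varpi}$ and $\phi=(\mathbb EY-Y)/h$. Since $h|\bar\varpi|\le2B$, both $Y$ and $1+\xi$ lie in $[c,C]$. Moreover,
$$\xi=-\frac{h}{S\,\mathbb EY}\sum_{t=1}^S\phi(x(t)). \tag{9}$$
One flip changes $\phi$ by at most $C$, changes $\phi^2$ by at most $C(|\phi|+1)$, and changes $\phi-\varpi$ by at most $Ch(|\bar\varpi|+1)$. Applying (1) to these functions and to $\varpi$ gives
$$\|\phi\|_4\le C\sqrt n,\qquad \operatorname{Var}(\phi-\varpi)\le Ch^2n^2\le C. \tag{10}$$

Let $P$ be $T$ or $M$. When $P=T$, let $\Pi$ stand for ordinary expectation. Put $g=\phi-\Pi\phi$. Since $\phi$ has mean zero and $|\phi|\le Cn$, (5) gives $\|\Pi\phi\|_4^2\le Cne^{-cn}$. If $u-Pu=g$, then
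$$\sum_{t=1}^Sg(x(t))=\sum_{t=1}^S\left[u(x(t+1))-Pu(x(t))\right]+u(x(1))-u(x(S+1)), \tag{11}$$
and the bracketed terms are martingale differences.

*Upper bound.* By (3) and Theorem 6, $P^k(I-\Pi)$ has norm at most $1/8$ on $L^2$ for some $k$, where $k\le C$ for $T$ and $k\le C/\beta$ for $M$. Its norm on $L^\infty$ is at most 2. By the Riesz–Thorin theorem, its norm on $L^4$ is at most $1/2$. So $u-P^ku=g$ has a solution with $\|u\|_4\le2\|g\|_4\le C\sqrt n$.

Apply (11) and Burkholder's inequality to the chain $P^k$. They show that a sum of $N$ values of $g$, taken $k$ sweeps apart, has $L^4$ norm at most $C\sqrt{Nn}$. If $S\ge k$, split the samples into $k$ such progressions. The sample mean of $g$ then has $L^4$ norm at most $C\sqrt{nk/S}$. For every $S$ it also has norm at most $\|g\|_4\le C\sqrt n$. With (9), this gives the upper bound.

*Lower bound.* Lemma 8, (10) and the bound on $\Pi\phi$ give
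$$\langle g,\varpi_2\rangle\ge cn. \tag{12}$$
Let $u=\sum_{t\ge0}P^tg$, so that $u-Pu=g$ and $\Pi u=0$. The quadratic form $\mathcal Q(v)=\|v\|^2-\|Pv\|^2$ is nonnegative, and each martingale difference in (11) has variance $\mathcal Q(u)$. The sample sums of $g$ and $\Pi\phi$ are orthogonal, because $P$ commutes with $\Pi$. Therefore
$$\Big\|\sum_{t=1}^S\phi(x(t))\Big\|_2\ge\sqrt{S\,\mathcal Q(u)}-2\|u\|. \tag{13}$$

For Gibbs, (3) gives $\mathcal Q(u)\ge c\|u\|^2$, and (12) gives $\|u\|\ge\|g\|/2\ge c\sqrt n$. So the right side of (13) is at least $c\sqrt{Sn}$ when $S\ge C$.

For Metropolized Gibbs, (12) and Lemma 8 give
$$cn\le\langle u,\varpi_2-M^*\varpi_2\rangle\le C\beta\sqrt n\,\|u\| .$$
Hence $\|u\|\ge c\sqrt n/\beta$ and $\|g\|\le C\beta\|u\|$. Since $Mu=u-g$, Theorem 6 gives
$$c\beta\|u\|^2\le\|u\|^2-\|M^2u\|^2=\mathcal Q(u)+\mathcal Q(u-g)\le3\mathcal Q(u)+2\|g\|^2 .$$
For small $\beta$ the last term can be absorbed, leaving $\mathcal Q(u)\ge c\beta\|u\|^2$. So the right side of (13) is at least $c\sqrt{Sn/\beta}$ when $\beta S\ge C$. In both cases (9) gives $\mathbb E\xi^2\ge cw$. ∎

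### 5.2. Guess Error

**THEOREM 10.** *Fix $B$, $\alpha>1$ and $\tau_*$. Let $\varpi$ be $B$-sparse, let $m\ge n-1$, and suppose that $\tau\le\tau_*$ at each of $\beta_2,\dots,\beta_r$. Run the chains independently from their stationary distributions. If $n\ge C$ and $C\le S\le e^{cn}$, then for every update order the Guess Error is*
$$\Theta\left(\sqrt{\frac n{mS}}\right)\ \text{ for Gibbs},\qquad \Theta\left(\sqrt{\frac{n\ln\min\{S,m\}}{mS}}\right)\ \text{ for Metropolized Gibbs}.$$
*All constants depend only on $B$, $\alpha$ and $\tau_*$.*

*Proof.* Let $\xi_i$ and $w_i$ be the quantities of Lemma 9 for chain $i$, and put $V=\sum_iw_i$. We have $h=\Theta(1/m)$ and $r=\Theta(m)$.

For Gibbs, $V=\Theta(hn/S)$, and the chains with $\beta_i\le c$ supply a constant fraction of $V$. For Metropolized Gibbs,
$$w_i=\frac{hn}S\min\Big\{hS,\frac1{i-1}\Big\}.$$
Summing the harmonic series gives $V\le(hn/S)(\ln\min\{S,m\}+C)$. The chains with $C/S\le\beta_i\le c$ supply at least $(hn/S)(\ln\min\{S,m\}-C)$. So in both cases it remains to show that the Guess Error is $\Theta(\sqrt V)$.

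The bound $S\le e^{cn}$ absorbs the exponentially small term in Lemma 9. That lemma then gives
$$\|\xi_i\|_4^2\le Cw_i,\qquad \sum_i\mathbb E\xi_i^2\ge cV .$$
Also $V\le C(\ln S)/S$, which is small when $S$ is large.

Let $L=\ln(W/\hat W)=\sum_i\ln(1+\xi_i)$. On $[c,C]$ the logarithm is bi-Lipschitz and has bounded second derivative. Since the $\xi_i$ are independent with mean zero,
$$|\mathbb EL|\le CV,\qquad \operatorname{Var}L\ge cV,\qquad \|L\|_4\le C\sqrt V .$$
Hölder's inequality gives $\mathbb E|L|\ge\|L\|_2^3/\|L\|_4^2$, so $\mathbb E|L|=\Theta(\sqrt V)$.

Finally, $\mathbb Ee^{-2L}\le\prod_i(1+C\,\mathbb E\xi_i^2)\le C$ and $|e^{-L}-1+L|\le L^2(1+e^{-L})$. By Cauchy's inequality, the Guess Error is
$$\mathbb E|e^{-L}-1|=\mathbb E|L|+O(V)=\Theta(\sqrt V).\qquad∎$$

Here is a run of Winnow to which the theorem applies. Take $n$ boolean attributes, $\alpha=5/4$, threshold $3^n$, and a connected 3-regular graph on the attributes. For each edge, present as a positive example the current example with the two attributes of that edge changed. Every weighted sum in this run is at most $2^n(5/4)^{3n/2}<3^n$, so every example causes a promotion.

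Then $m=3n/2$, and $\varpi$ is the sum of $(1-p_i)(1-p_j)$ over the edges. This function is 3-sparse, and (2) gives $\tau_*=2$ for large $n$. With $S=n$, the Metropolized sampler has $\Theta(\sqrt{\ln n})$ times the Guess Error of Gibbs. There are no frozen states here, since $b\ne0$. So the loss occurs even when every chain converges to the right distribution.

### 5.3. A Better Allocation of Samples

The logarithm comes from giving the slow chains near $\beta=0$ no more samples than the others. The classical Neyman allocation removes it.

**COROLLARY 11.** *Under the assumptions of Theorem 10, draw $S_i=\lceil S/\sqrt{\beta_i}\,\rceil$ Metropolized Gibbs samples from chain $i$. This uses $O(rS)$ sweeps in all, and the Guess Error is $O(\sqrt{n/(mS)})$.*

*Proof.* We have $\sum_{i=2}^r\beta_i^{-1/2}\le Cr$, which bounds the number of sweeps. Lemma 9 gives $\|\xi_i\|_4^2\le Ch^2n/(S\sqrt{\beta_i})$. These bounds sum to $O(hn/S)$. The upper estimates in the proof of Theorem 10 apply with this sum in place of $V$. ∎

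## 6. Conclusions and Future Work

For sparse pairwise weights at bounded inverse temperature, and away from frozen states, Metropolizing a fixed-order sweep costs at most a factor $O(1/\beta)$ in relaxation time. This factor is attained whenever Gibbs sampling has bounded relaxation time. The Winnow estimator uses values of $\beta$ down to about $1/m$. Under the assumptions of Theorem 10, the factors $1/\beta$ add up to a logarithm, and the Guess Error grows by its square root.

Three questions remain. Our constants depend on the maximum degree, so dense interactions need another argument. Corollary 7 loses a factor of $n$ in passing from relaxation time to mixing time, and we do not know the true mixing time from a random start. Finally, mistakes on random examples involve many attributes at once, and the size of the loss for those weights is open.
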